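# Choosing the right sign: two-step and continuously updated GMM under second-order identification

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C12, C13, C23.

**Keywords:** asymptotic bias, continuous updating, empirical likelihood, GMM, optimal weight function, second-order local identification.

## Abstract

Dovonon and Hall (2018) and Kruiniger (2026) studied the limiting sign of the GMM estimator of a parameter that is identified only at second order. They placed the true value at the singular point, where neither sign is right. We ask how often the sign is right when the true value is near that point, and which weighting does best. The true value then has a mirror image that fits the moments almost as well. Let $4\Delta^2$ be the limiting noncentrality of the moments at the mirror image. We show that the continuously updated estimator and all generalized empirical likelihood estimators choose correctly with probability $\Phi(|\Delta|)$, whatever the rate of approach to the singular point. No estimator can guarantee more. At the singular point their sign is a fair coin, which removes the asymptotic bias of GMM at no cost in mean squared error. Two-step GMM is in general not first-order equivalent to them, and we find exactly which efficient weight functions are. In a standard panel AR(1) model, two-step GMM can choose the false root nine times out of ten.

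## 1 Introduction

When the Jacobian of the moment conditions has full rank, it does not matter to first order how the efficient weight matrix is estimated. Two-step GMM, iterated GMM, the continuously updated estimator (CUE) of Hansen, Heaton and Yaron (1996) and generalized empirical likelihood (GEL) estimators have the same limit. Their biases differ at order $T^{-1}$ (Newey and Smith, 2004).

Suppose instead that one parameter, $\phi_p$, is identified only at second order. Its estimator converges at rate $T^{-1/4}$, and the sign of the error is decided by lower-order terms of the criterion. This was analysed by Sargan (1983) for instrumental variables, by Rotnitzky et al. (2000) for maximum likelihood, and by Dovonon and Hall (2018) for GMM with weights that do not vary with the parameter. Kruiniger (2026) showed that the last of these sign laws requires overidentification, and noted that it generally entails an asymptotic bias. He also showed that inverse covariance weighting minimizes the limiting mean squared error (MSE) of $\hat\phi_p$. Dovonon and Atchadé (2020) obtained an efficiency bound for the squared deviation of $\phi_p$, which the same weighting attains. Neither optimality result involves the sign.

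This paper gives an efficiency theory for the sign. We derive the limit of every efficiently weighted estimator along sequences that approach the singular distribution at any rate. The sign depends on the *derivative* of the weight function, through a single matrix $\Gamma$. If $\Gamma=0$, as for the CUE and GEL, the sign attains a Neyman–Pearson bound. If $\Gamma\ne0$, as is typical for two-step GMM, then under a rank condition there are sequences along which it is worse than a coin toss.

The cancellation behind $\Gamma=0$ is known from other settings: continuous updating orthogonalizes the Jacobian against the moments (Donald and Newey, 2000; Newey and Smith, 2004; Kleibergen, 2005). Here it changes the leading term of a consistent estimator. Our proof describes a point and its mirror image by divided differences, a standard device for double points in singularity theory. The resulting coordinates are $\sqrt T$-estimable in every regime.

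Section 2 introduces the estimators and Section 3 the mirror image. Section 4 states and discusses the results, and Section 5 concludes. Proofs are in the appendix.

## 2 GMM with efficient weights

Let $g(x,\phi)$ be a $q$-vector of moment functions on a compact set $\Theta\subset\mathbb R^p$, with $q>p$. Fix a distribution $P_0$, and put $m(\phi)=E_0g(X,\phi)$ and $\Omega(\phi)=E_0[g(X,\phi)g(X,\phi)']$. The standard normal distribution function is $\Phi$.

**Assumption 1.** (i) The only zero of $m$ is an interior point $\phi_0$. (ii) $g(x,\cdot)$ is continuous on $\Theta$ and $C^3$ on a closed ball $\mathcal N$ around $\phi_0$. The function and these derivatives are bounded in norm by some $\bar g(x)\ge1$ with $E_0\bar g^4<\infty$. (iii) $\Omega(\phi)$ is positive definite on $\Theta$.

After premultiplying $g$ by a constant matrix, we take $\Omega(\phi_0)=I$.

**Definition 1.** A *drifting sequence* is a sequence $(P_T,\phi_T)$ such that $E_Tg(X,\phi_T)=0$, $P_T\to P_0$ in total variation, and $\sup_TE_T\bar g^4<\infty$.

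The observations $X_1,\dots,X_T$ are i.i.d. from $P_T$. Write $\mu_T(\phi)=E_Tg(X,\phi)$, let $m_T$ and $\hat\Omega$ be the sample versions of $m$ and $\Omega$, and let
$$Q_T(\phi)=T\,m_T(\phi)'W_T(\phi)m_T(\phi).$$

**Assumption 2.** Along every drifting sequence:

(i) $W_T(\phi)$ is symmetric, and its eigenvalues exceed a positive constant on $\Theta$ with probability tending to one;

(ii) $W_T\to W$ in probability in $C^1(\mathcal N)$, for a fixed function $W$ with $W(\phi_0)=I$;

(iii) $Q_T(\hat\phi)\le\inf_\Theta Q_T+o_p(T^{-1/4})$.

Two-step and iterated GMM use $W_T=\hat\Omega(\tilde\phi)^{-1}$ for a consistent $\tilde\phi$, so that $W$ is constant. The CUE uses $W_T(\phi)=\hat\Omega(\phi)^{-1}$. A GEL estimator minimizes
$$\ell_T(\phi)=2\sup_\lambda\sum_t[\varrho(\lambda'g(X_t,\phi))-\varrho(0)],$$
where $\varrho$ is concave on an interval, $C^3$ near $0$, and $\varrho'(0)=\varrho''(0)=-1$. This covers empirical likelihood and exponential tilting. Lemma 2 in the appendix shows that GEL estimators satisfy Assumption 2 with the weights of the CUE.

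## 3 Second-order local identification and the mirror image

Partition $\phi=(\phi_1',\phi_p)'$, and write $\partial=\partial/\partial\phi'$ and $\partial_p=\partial/\partial\phi_p$. At $\phi_0$, define
$$D=\frac{\partial m}{\partial\phi_1'},\quad G=\partial_p^2m,\quad G_{1p}=\partial_p\frac{\partial m}{\partial\phi_1'},\quad L=\partial_p^3m,\quad J=(D\ \ \tfrac12G).$$

**Assumption 3.** $\partial_pm(\phi_0)=0$ and $J$ has rank $p$.

Let $M=I-J(J'J)^{-1}J'$ and $\sigma_G=\min_a\|G+Da\|^2$. Let $(Z_0,Z_1)$ be centred normal with the $P_0$-covariance of $(g,\partial_pg)(X,\phi_0)$, and let $C=E(Z_1Z_0')$. Define
$$e=MZ_0,\qquad \binom UN=-(J'J)^{-1}J'Z_0,\qquad \xi=M\big(Z_1+G_{1p}U+\tfrac16LN-Ce\big).\tag{1}$$
The scalar $N$ has variance $4/\sigma_G$. The vector $e$ is uncorrelated with $(U,N,\xi)$ and is therefore independent of it.

**Assumption 4.** $\xi$ is not almost surely zero.

This holds if $\operatorname{Var}(Z_0,Z_1)$ is nonsingular, the condition used in the proof of Lemma 2(a2) of Kruiniger (2026).

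Near $\phi_0$, the $p$ identifying moments $J'm$ fold the parameter space onto itself. The next lemma finds the point onto which a given $\phi$ is folded. Put $u_\beta=(\beta',1)'$ for $\beta\in\mathbb R^{p-1}$.

**Lemma 1.** *Under Assumptions 1 and 3 there are a closed ball $\mathcal U$ around $0\in\mathbb R^p$ and a constant $c_0$ with the following property. If $\|f-m\|_{C^2(\mathcal N)}+\|\phi-\phi_0\|$ is small enough, then*
$$F(\beta,d)=J'\int_0^1\partial f(\phi-2td\,u_\beta)\,u_\beta\,dt$$
*has exactly one zero $z^\circ$ in $\mathcal U$, and $\|z-z^\circ\|\le c_0\|F(z)\|$ for all $z\in\mathcal U$.*

**Definition 2.** If $(\beta,d)$ is this zero, then $\phi^*=\phi-2d\,u_\beta$ is the *mirror image* of $\phi$ under $f$.

Thus $J'f(\phi^*)=J'f(\phi)$. Starting from $\phi^*$ gives the zero $(\beta,-d)$ and leads back to $\phi$.

Apply this to $f=\mu_T$ and $\phi=\phi_T$. Call the zero $(\beta_T,\delta_T)$ and the mirror image $\phi_T^*$, and let $b_T$ be the corresponding value of the integral in Lemma 1. Then $\beta_T,\delta_T,b_T\to0$ and
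$$J'b_T=0,\qquad \mu_T(\phi_T^*)=-2\delta_Tb_T.$$
Set
$$c_T=\phi_{T,p}-\delta_T,\qquad \tau_T=\sqrt T\,b_T,\qquad \Delta_T=\delta_T\|\tau_T\|.$$
The last coordinates of $\phi_T$ and $\phi_T^*$ are $c_T+\delta_T$ and $c_T-\delta_T$. An estimator has the *right sign* if $\hat\phi_p-c_T$ has the sign of $\delta_T$. The noncentrality at the mirror image is $T\|\mu_T(\phi_T^*)\|^2=4\Delta_T^2$.

**Example.** Consider the panel AR(1) model with observations $X=(y_0,\dots,y_3)$, so that $T$ counts individuals. With $r_j=y_j-\phi y_{j-1}$, the moment functions of Arellano and Bond (1991) and Ahn and Schmidt (1995) are, before normalization,
$$g=\big(y_0(r_2-r_1),\ y_0(r_3-r_2),\ (y_1-y_0)(r_3-r_2),\ r_3(r_2-r_1)\big)'.$$
Under $P_0$ let $y_j=y_{j-1}+\zeta_j$, with $y_0,\zeta_1,\zeta_2,\zeta_3$ independent standard normal. Then $m(\phi)=(0,0,0,(1-\phi)^2)'$, so the unit root is identified at second order. This is the running example of Kruiniger (2026); see also Madsen (2009).

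## 4 The limiting distribution of the sign

### 4.1 Main results

Assumptions 1–4 are in force from now on. Put $\dot W=\partial_pW(\phi_0)$ and
$$\Gamma=\tfrac12M(C+C'+\dot W)M.\tag{2}$$
Because $\partial_p\Omega(\phi_0)=C+C'$, the CUE and GEL have $\Gamma=0$. Two-step and iterated GMM have $\Gamma=\frac12M\,\partial_p\Omega(\phi_0)M$.

The following scaling covers all rates of drift:
$$s_T=\frac1{T^{1/4}+\|\tau_T\|},\qquad \alpha_T=T^{1/4}s_T,\qquad h_T=\frac{\delta_T}{s_T},\qquad Y_T=\frac{\hat\phi_p-c_T}{|\delta_T|+s_T}.$$
Note that $\Delta_T=(1-\alpha_T)h_T$. Write $\tau_T=\|\tau_T\|\iota_T$, where $\iota_T$ is a unit vector in the range of $M$.

Call a drifting sequence *settled* if $\|\tau_T\|$, $\iota_T$, $\alpha_T$, $h_T$ and $\Delta_T$ all have limits, possibly infinite. Denote the last four limits by $\iota,\alpha,h,\Delta$, and put $\eta=-e'\iota\sim N(0,1)$. Every drifting sequence has a settled subsequence.

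**Theorem 1.** *Along a settled sequence, $Y_T\to_dY=S|Y|$, where the magnitude and the sign are as follows.*

*(a) If $|h|=\infty$, then $|Y|=1$. Otherwise $|Y|=|x^\circ|/(1+|h|)$, where $x^\circ$ minimizes*
$$k(x)=\tfrac14\sigma_G\big(\alpha^2(x^2-h^2)-N\big)^2+\big((1-\alpha)(x-h)-\eta\big)^2.$$
*If $\alpha<1$, the minimizer is almost surely unique and nonzero. If $\alpha=1$, then $|x^\circ|^2=(h^2+N)_+$.*

*(b) The sign is*
$$S=\begin{cases}\operatorname{sgn}(\Delta+\eta)&\text{if }\|\tau_T\|\to\infty,\\ -\operatorname{sgn}\big(e'(\tau+\xi)+e'\Gamma e\big)&\text{if }\tau_T\to\tau.\end{cases}$$

*The convergence holds jointly for any finite set of estimators satisfying Assumption 2.*

When $P_T=P_0$, we have $Y_T=T^{1/4}(\hat\phi_p-\phi_{0,p})$, $\tau=0$ and $Y^2=V:=N_+$. For constant weights this is the setting of Dovonon and Hall (2018).

**Theorem 2.** *Suppose that $\Gamma=0$, as for the CUE and GEL.*

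*(a) Along every settled sequence,*
$$\Pr(Y>0)+\tfrac12\Pr(Y=0)=\Phi(\Delta),$$
*and $\Pr(Y=0)=0$ unless $\Delta=0$.*

*(b) Under $P_0$, $T^{1/4}(\hat\phi_p-\phi_{0,p})\to_dS\sqrt V$, where $S$ is a fair sign independent of $(U,N)$. Hence*
$$\Pr(Y>x)=\Pr(Y<-x)=\tfrac12\Phi\big(-\tfrac12\sqrt{\sigma_G}\,x^2\big),\qquad x>0.$$

So the sign is right with probability $\Phi(|\Delta|)$, where the outcome $Y=0$ counts as a coin toss. This is the best possible guarantee.

**Theorem 3.** *Take a drifting sequence with $\delta_T>0$ and $\Delta_T\to\Delta<\infty$. There is a drifting sequence $(P_T^*,\phi_T^*)$, whose true value is the mirror image of $\phi_T$, with*
$$\delta_T^*/\delta_T\to-1,\qquad c_T^*-c_T=o(\delta_T),\qquad \Delta_T^*\to-\Delta,$$
*such that every rule $\hat S_T\in\{-1,1\}$, possibly randomized, satisfies*
$$\limsup_T\ \tfrac12\big[P_T(\hat S_T=1)+P_T^*(\hat S_T=-1)\big]\le\Phi(\Delta).$$

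The case $\delta_T<0$ is symmetric. The bound applies even to rules that know both distributions. By Theorem 2, the CUE attains $\Phi(\Delta)$ under each of them.

**Theorem 4.** *Suppose that $\Gamma\ne0$, and let $\mathcal H=\{|e'\Gamma e|>|e'\xi|\}$.*

*(a) Under $P_0$, the limit of $T^{1/4}(\hat\phi_p-\hat\phi_p^{\rm CUE})$ is nonzero with probability $\frac14\Pr(\mathcal H)>0$. Moreover,*
$$EY=-E\big[\sqrt V\operatorname{sgn}(e'\Gamma e)\mathbf 1_{\mathcal H}\big],$$
*which is nonzero if $\Gamma$ is semidefinite.*

*(b) Let $\operatorname{Var}(Z_0,Z_1)$ be nonsingular. Then there is a drifting sequence in which $\phi_T$ is the only zero of $\mu_T$, $T^{1/4}|\delta_T|\to\infty$, and*
$$\lim_TP_T\big(|\hat\phi_p-\phi^*_{T,p}|<\varepsilon|\delta_T|\big)>\tfrac12\qquad\text{for every }\varepsilon\in(0,1).$$

### 4.2 Discussion

The term $e'\Gamma e$ has a simple source. A criterion with fixed weights tends to be smaller where the overidentifying moments are less noisy. Under first-order identification this shifts the estimator by $O_p(T^{-1})$. Here it decides between two nearly tied minima, which may be much more than $T^{-1/4}$ apart. The preference helps when the favoured side is the true one and hurts when it is not.

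Theorems 2 and 3 show that the sign can be learned exactly when $|\Delta_T|\to\infty$. For instance, let $p=1$ and $g=X-\psi(\phi)$, with $ML\ne0$. Equation (3) in the appendix gives $\Delta_T\sim\sqrt T\delta_T^3\|ML\|/6$, so the threshold is $T^{-1/6}$. That exponent is the one suggested by the cubic term in likelihood expansions (Rotnitzky et al., 2000). The theorems supply the exact probability, and they also cover models in which $b_T$ drifts independently of $\delta_T$.

Overidentification is essential. If $q=p$, then $J$ is invertible, so $m_T$ takes the same value at a point and at its sample mirror image. With constant weights both are minimizers, and a sign law requires a tie-breaking rule. The tie that Kruiniger (2026) finds in his quadratic example thus occurs whenever $q=p$.

#### 4.2.1 Optimal weight functions

By Theorem 1(a), all our estimators have the same limiting MSE under $P_0$. Under the rank condition of Theorem 4(b), such an estimator also has an optimal sign along every sequence if and only if
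$$M\,\partial_p\big[W(\phi)-\Omega(\phi)^{-1}\big]_{\phi=\phi_0}M=0.$$
The weight must match the derivative of the inverse covariance matrix on the overidentifying directions. For these weights the limit under $P_0$ is symmetric and depends on $\sigma_G$ alone, so $L$, $G_{1p}$ and the law of $Z_1$ need not be estimated.

A two-step estimate can be repaired with one comparison. Compute its mirror image under $m_T$, and keep whichever of the two points has the smaller CUE criterion. The result has the same limit as the CUE; see the end of the proof of Theorem 1.

### 4.3 Examples

In the panel example, the first three moments have mean zero for every $\phi$ under $P_0$. Their noise nevertheless decides the sign.

For two-step GMM with $\tau=0$, Theorem 1 gives $S=-\operatorname{sgn}R$ with $R=Z_0'MZ_1$. Since $G$ lies along the fourth moment, $R=\tilde Z_0'\operatorname{Var}(\tilde Z_0)^{-1}\tilde Z_1$, where the tilde denotes the first three components before normalization. Let $w_1,\dots,w_5$ be the independent standard normal limits of the normalized sums of $y_0\zeta_1,y_0\zeta_2,y_0\zeta_3,\zeta_1\zeta_2,\zeta_1\zeta_3$. Then
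$$\tilde Z_0=(w_2-w_1,\ w_3-w_2,\ w_5-w_4)',\qquad \tilde Z_1=-(w_1,w_2,w_4)'.$$
Assumption 4 holds because $w_1$ is not a function of $Z_0$. We obtain
$$R=\tfrac13(2w_1^2+w_2^2-w_1w_3-2w_2w_3)+\tfrac12(w_4^2-w_4w_5).$$

The eigenvalues of the form $2R$ are $1$, $(1\pm\sqrt2)/2$ and $(1\pm\sqrt{11/3})/2$. Call the positive ones $\lambda_1,\lambda_2,\lambda_3$ and the negative ones $-\lambda_4,-\lambda_5$. Polar coordinates in the negative eigenspace give
$$\Pr(S=1)=\frac2\pi\int_0^{\pi/2}\prod_{i=1}^3\Big(1+\frac{\lambda_i}{\lambda_4\cos^2\theta+\lambda_5\sin^2\theta}\Big)^{-1/2}d\theta\approx0.10.$$
The integrand is everywhere below $0.144$.

The form $R$ is even in $(Z_0,Z_1)$ and $N$ is odd. Under $P_0$, two-step GMM therefore has $\Pr(Y<0)\approx0.45$ and $\Pr(Y>0)\approx0.05$. For the CUE both probabilities are $1/4$.

Now let the autoregressive coefficient be $1-1/T$ and let $\operatorname{Var}\zeta_2=1-2T^{-1/5}$. The first moment identifies the coefficient uniquely. In $C^2$,
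$$\mu_T(\phi)=\big(0,0,0,(1-\phi)(1-2T^{-1/5}-\phi)\big)'+O(T^{-1}).$$
Hence $\delta_T\sim T^{-1/5}$, $\tau=0$ and $h=\infty$. Two-step GMM chooses the false root with limiting probability about $0.90$, against $1/2$ for the CUE.

The error probability can be arbitrarily close to one. Take $g=(X_1+\phi^2,\ X_2+\phi X_3)'$, with jointly normal unit-variance variables whose only nonzero correlation is $\operatorname{corr}(X_2,X_3)=\kappa\in(0,1)$. Let their means be $(-\delta_T^2,-\delta_T/T,1/T)$, with $\delta_T=T^{-1/5}$. Then $R$ is a product of two standard normals with correlation $\kappa$. Two-step GMM is wrong with limiting probability $\frac12+\frac1\pi\arcsin\kappa$.

### 4.4 GMM-based inference

Sign errors also affect the distance test, whichever efficient weights are used.

**Corollary 1.** *Along a settled sequence with $|h|=\infty$ and $0<|\Delta|<\infty$,*
$$Q_T(\phi_T)-Q_T(\hat\phi)\to_d\chi_p^2+4(-\Delta\eta-\Delta^2)_+,$$
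*where the two terms are independent.*

Such sequences exist under the rank condition of Theorem 4(b), as its proof shows. The test with $\chi^2_p$ critical values then over-rejects. For $p=1$ and $\Delta=3/4$, numerical integration gives a rejection probability of about $9.3\%$ at the nominal $5\%$ level. Calculations made only at $P_0$ or at fixed regular points do not reveal this. Identification-robust tests for such models are studied by Dovonon, Hall and Kleibergen (2020).

## 5 Concluding remarks

Near a second-order identified point, the value of the weight function governs the magnitude of the GMM estimator, while its derivative also enters the sign. Continuous updating and empirical likelihood get both right. We have treated independent observations and a rank deficiency of one. With a larger deficiency the residual need not be symmetric given the fitted moments, and we make no claim about that case.

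## 6 Appendix. Proofs

Let $\nu_T=\sqrt T(m_T-\mu_T)$, $Z_{0T}=\nu_T(\phi_0)$ and $Z_{1T}=\partial_p\nu_T(\phi_0)$. Define $e_T,U_T,N_T,\xi_T$ from these by (1), and put $\eta_T=-e_T'\iota_T$.

**Proof of Lemma 1.** The map $F$ and its derivative in $z=(\beta,d)$ are continuous in $(f,\phi,z)$ at $(m,\phi_0,0)$, with the $C^2$ norm on $f$. At that point $F=0$, and the derivative is the invertible matrix $F_0=J'(D\ \ {-G})$. For a small ball $\mathcal U$ and $(f,\phi)$ close enough to $(m,\phi_0)$, the map $z\mapsto z-F_0^{-1}F(z)$ is therefore a contraction of $\mathcal U$ into itself with constant $1/2$. Both claims follow, with $c_0=2\|F_0^{-1}\|$. ∎

**Lemma 2.** *Along a drifting sequence:*

*(a) $\mu_T\to m$ uniformly on $\Theta$ and in $C^3(\mathcal N)$, and $\phi_T\to\phi_0$. In probability, $m_T\to m$ uniformly and in $C^2(\mathcal N)$, and $\hat\Omega\to\Omega$ uniformly and in $C^1(\mathcal N)$.*

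*(b) $(Z_{0T},Z_{1T})\to_d(Z_0,Z_1)$ and $\partial\nu_T(\phi_0)=O_p(1)$. On any balls shrinking to $\phi_0$, the oscillations of $\nu_T$ and $\partial\nu_T$ are $o_p(1)$.*

*(c) The CUE and GEL estimators satisfy Assumption 2 with $W_T(\phi)=\hat\Omega(\phi)^{-1}$.*

**Proof.** (a) By the Cauchy–Schwarz inequality, $\int\bar g^2\,d|P_T-P_0|\to0$. This gives the convergence of $\mu_T$, and then that of $\phi_T$ by Assumption 1(i). For the sample averages, cover the parameter set by finitely many balls on which the oscillation of the integrand has small $P_0$-mean. The $P_T$-means are then eventually small as well. Apply Chebyshev's inequality to these oscillations and to the values at the centres.

(b) The first two claims follow from Lyapunov's theorem. For a family $f_\phi$ that is Lipschitz in $\phi$ with constant $\bar g$, the empirical process $\mathbb G_T$ satisfies
$$E\sup_{\|\phi-\phi_0\|\le\varepsilon}|\mathbb G_T(f_\phi-f_{\phi_0})|\le c\,\varepsilon\,(E_T\bar g^2)^{1/2},$$
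where $c$ depends only on $p$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Apply this to the components of $g$ and $\partial g$.

(c) The claim for the CUE follows from (a). For GEL, note that $\max_t\bar g(X_t)=O_p(T^{1/4})$. Uniformly in $\phi$ and in $\|\lambda\|\le K_1T^{-1/2}$, for any fixed $K_1$, Taylor's theorem shows that the function maximized in $\ell_T$ is
$$-2T\lambda'm_T-T\lambda'\hat\Omega\lambda+O_p(T^{-1/2}).$$
Fix $K$. On $\{Q_T\le K\}$, concavity confines the maximum to such a ball, so $\ell_T=Q_T+O_p(T^{-1/2})$ uniformly there. On $\{Q_T>K\}$, the choice $\lambda=-(K/Q_T)^{1/2}\hat\Omega^{-1}m_T$ gives $\ell_T\ge K-o_p(1)$. Now $\min Q_T\le Q_T(\phi_T)=O_p(1)$ and $K$ is arbitrary. Hence a minimizer of $\ell_T$ minimizes $Q_T$ to within $O_p(T^{-1/2})$. ∎

**Proof of Theorem 1.**

*Step 1: coordinates for a pair of points.* For $\vartheta=(\bar\phi,\beta,v)$ with $v\ge0$, let $\partial_u$ denote differentiation in the direction $u=u_\beta$, and define
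$$\mathcal Af(\vartheta)=\tfrac12\big[f(\bar\phi+\sqrt v\,u)+f(\bar\phi-\sqrt v\,u)\big],\qquad \mathcal Bf(\vartheta)=\tfrac12\int_{-1}^1\partial_uf(\bar\phi+t\sqrt v\,u)\,dt.$$
If $v=d^2$, then $f(\bar\phi\pm du)=\mathcal Af\pm d\,\mathcal Bf$ exactly. For $f\in C^3$ both functions are $C^1$ up to $v=0$, because
$$\partial_v\mathcal Af=\tfrac14\int_{-1}^1\partial_u^2f(\bar\phi+t\sqrt v\,u)\,dt,\qquad \partial_v\mathcal Bf=\tfrac18\int_{-1}^1(1-t^2)\,\partial_u^3f(\bar\phi+t\sqrt v\,u)\,dt.$$
At $\vartheta_0=(\phi_0,0,0)$ the differentials are
$$\begin{aligned}\mathrm d\mathcal Am&=D\,\mathrm d\bar\phi_1+\tfrac12G\,\mathrm dv,\\ \mathrm d\mathcal Bm&=G_{1p}\,\mathrm d\bar\phi_1+\tfrac16L\,\mathrm dv+D\,\mathrm d\beta+G\,\mathrm d\bar\phi_p.\end{aligned}\tag{3}$$

Let $\bar\phi_T=(\phi_T+\phi_T^*)/2$ and $\vartheta_T=(\bar\phi_T,\beta_T,\delta_T^2)$. Then $\mathcal A\mu_T(\vartheta_T)=-\delta_Tb_T$ and $\mathcal B\mu_T(\vartheta_T)=b_T$. For a random $\vartheta\to_p\vartheta_0$, write
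$$\omega=\sqrt T(\vartheta-\vartheta_T)=(a,a_p,\gamma,n),$$
with blocks corresponding to $(\bar\phi_1,\bar\phi_p,\beta,v)$. Apply the mean value theorem to $\mathcal A\mu_T$ and $\mathcal B\mu_T$, and Lemma 2(b) to $\nu_T$. This gives
$$\sqrt T\mathcal Am_T(\vartheta)=-\delta_T\tau_T+Z_{0T}+Da+\tfrac12Gn+o_p(1+\|\omega\|),\tag{4}$$
$$\sqrt T\mathcal Bm_T(\vartheta)=\tau_T+Z_{1T}+G_{1p}a+\tfrac16Ln+D\gamma+Ga_p+o_p(1+\|\omega\|).\tag{5}$$

We have $Q_T(\hat\phi)\le Q_T(\phi_T)+o_p(1)=O_p(1)$. Hence $\sqrt Tm_T(\hat\phi)=O_p(1)$ and $\hat\phi\to_p\phi_0$. Apply Lemma 1 to $(m_T,\hat\phi)$. It gives a zero $(\hat\beta,\hat d)\to_p0$, a mirror image $\hat\phi^*$, and coordinates $\hat\vartheta=((\hat\phi+\hat\phi^*)/2,\hat\beta,\hat d^2)$.

Let $A$ and $B$ be the left sides of (4) and (5) at $\hat\vartheta$. Then
$$J'B=0,\qquad A+\hat dB=\sqrt Tm_T(\hat\phi)=O_p(1),$$
so $J'A=O_p(1)$. Premultiply (4) and (5) by $J'$ and use $J'\tau_T=0$. The resulting linear system for $\hat\omega$ is block triangular, with invertible diagonal blocks $J'J$ and $J'(D\ \ G)$. Thus $\hat\omega=O_p(1)+o_p(\|\hat\omega\|)$, and therefore $\hat\omega=O_p(1)$.

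In particular $\hat\phi_p-c_T=\hat d+O_p(T^{-1/2})$. Since $T^{-1/2}/s_T=T^{-1/4}+\|b_T\|\to0$,
$$Y_T=\frac{\hat x}{1+|h_T|}+o_p(1),\qquad \hat x=\hat d/s_T.\tag{6}$$

*Step 2: the magnitude.* Writing $n(d)=\sqrt T(d^2-\delta_T^2)$, define
$$K_T(a,d)=\big\|D(a-U_T)+\tfrac12G(n(d)-N_T)\big\|^2+\big\|e_T+(d-\delta_T)\tau_T\big\|^2.$$
By (4) and (5), $Q_T(\hat\phi)=K_T(\hat a,\hat d)+o_p(1)$.

Let $(\tilde a,\tilde d)$ minimize $K_T$. Since $K_T(0,\delta_T)=\|Z_{0T}\|^2$, both $\tilde a$ and $n(\tilde d)$ are $O_p(1)$, and $\tilde d=o_p(1)$. By (4) and (5) again, the value of $Q_T$ at $\bar\phi_T+T^{-1/2}(\tilde a',0)'+\tilde d\,u_{\beta_T}$ is $\min K_T+o_p(1)$. Consequently
$$K_T(\hat a,\hat d)=\min K_T+o_p(1)=Q_T(\hat\phi)+o_p(1).\tag{7}$$

Minimizing over $a$ gives
$$\min_aK_T(a,s_Tx)=\|e_T\|^2-\eta_T^2+k_T(x),$$
where $k_T$ is $k$ with $(\alpha_T,h_T,N_T,\eta_T)$ in place of $(\alpha,h,N,\eta)$. So $\hat x$ minimizes $k_T$ to within $o_p(1)$. Comparison with $x=h_T$ yields
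$$\alpha_T^2(\hat x^2-h_T^2)=O_p(1),\qquad(1-\alpha_T)(\hat x-h_T)=O_p(1).$$
At least one of $\alpha$ and $1-\alpha$ is positive. If $|h|=\infty$, it follows that $|\hat x/h_T|\to_p1$. If $h$ is finite, then $\hat x$ is tight, and in any joint limit point of $(Z_{0T},Z_{1T},\hat x)$ the last coordinate minimizes $k$.

For $\alpha=1$ the minimizers satisfy $x^2=(h^2+N)_+$. For $\alpha<1$, $k$ is an even polynomial minus $2(1-\alpha)(\Delta+\eta)x$, and $\Delta+\eta\ne0$ almost surely. Every minimizer is then nonzero and has the sign of $\Delta+\eta$. By Descartes' rule of signs, $k'$ has only one root of that sign. With (6), this proves (a), jointly with $(Z_{0T},Z_{1T})$.

*Step 3: the sign.* Let $\bar W=\mathcal AW_T(\hat\vartheta)\to_pI$ and $\tilde W=\mathcal BW_T(\hat\vartheta)\to_p\dot W$. The values of $Q_T$ at $\hat\phi$ and $\hat\phi^*$ are $(A\pm\hat dB)'(\bar W\pm\hat d\tilde W)(A\pm\hat dB)$. Their difference is exactly $4\hat dR_T$, where
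$$R_T=A'\bar WB+\tfrac12A'\tilde WA+\tfrac12\hat d^{\,2}B'\tilde WB.$$
Assumption 2(iii) gives $\hat dR_T\le o_p(T^{-1/4})$.

Fix $\varepsilon>0$ and work on the event $\{|Y_T|>\varepsilon\}$. Outside a set of vanishing probability, $\hat d$ has the sign of $Y_T$ and $|\hat d|\ge\varepsilon s_T/2$. Since $s_T(1+\|\tau_T\|)\ge T^{-1/4}$,
$$\operatorname{sgn}(Y_T)\,\frac{R_T}{1+\|\tau_T\|}\le o_p(1).\tag{8}$$

Suppose first that $\|\tau_T\|\to\infty$. By (4) and (5), $A$ and $\hat dB$ are $O_p(1+|\Delta_T|)$, and
$$A/\|\tau_T\|=o_p(1),\qquad B/\|\tau_T\|=\iota_T+o_p(1),\qquad A'\iota_T=-\Delta_T-\eta_T+o_p(1).$$
Hence
$$-R_T/\|\tau_T\|=\Delta_T+\eta_T+o_p(1+|\Delta_T|).\tag{9}$$
After division by $1+|\Delta_T|$, the right side has an almost surely nonzero limit.

Suppose next that $\tau_T\to\tau$. The second term of $K_T$ is then $\|e_T\|^2+o_p(1)$ whenever $d=o_p(1)$. The first term is a strongly convex quadratic in $(a,n)$, to be minimized over $n\ge-\sqrt T\delta_T^2$. By (7),
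$$\hat n=\max(N_T,-\sqrt T\delta_T^2)+o_p(1),\qquad \hat a=U_T-\tfrac12(D'D)^{-1}D'G(\hat n-N_T)+o_p(1).$$
On our event $\hat n+\sqrt T\delta_T^2=\sqrt T\hat d^2$ is bounded away from zero, so $(\hat a,\hat n)=(U_T,N_T)+o_p(1)$. Equations (4) and (5), together with $B=MB$, give
$$A=e_T+o_p(1),\qquad B=\tau+\xi_T+MCe_T+o_p(1).$$
Therefore
$$R_T=e_T'(\tau+\xi_T)+e_T'\Gamma e_T+o_p(1).\tag{10}$$
By Assumption 4, $\tau+\xi\ne0$ almost surely. Given $\xi$, the limit of the right side is a nonzero polynomial in $e$, which is standard normal on the range of $M$. This limit is thus almost surely nonzero.

Let $S_T$ be the expression for $S$ evaluated at $(Z_{0T},Z_{1T})$. In both cases, (8)–(10) show that
$$P_T\big(|Y_T|>\varepsilon,\ \operatorname{sgn}Y_T\ne S_T\big)\to0.$$
As $\varepsilon$ is arbitrary, $Y_T-S_T|Y_T|\to_p0$, and the continuous mapping theorem proves (b). Each estimator converges jointly with $(Z_{0T},Z_{1T})$ to a function of $(Z_0,Z_1)$, which gives the joint statement.

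The proof used Assumption 2(iii) only through the two inequalities
$$Q_T(\hat\phi)\le\inf Q_T+o_p(1),\qquad Q_T(\hat\phi)\le Q_T(\hat\phi^*)+o_p(T^{-1/4}).$$
The repaired estimator of Section 4.2.1 satisfies both for the CUE criterion. The first holds by (7), since $K_T$ does not depend on the weights, and the second holds by construction. ∎

**Proof of Theorem 2.** Recall that $e$ is independent of $(U,N,\xi)$. If $\|\tau_T\|\to\infty$, then $S$ is a function of $e$ and $\Pr(S=1)=\Phi(\Delta)$. If $\tau_T\to\tau$, then $\Delta=0$, and $S=-\operatorname{sgn}(e'(\tau+\xi))$ is fair conditionally on $(U,N,\xi)$. In both cases $S$ is independent of $(U,N)$ and $\Pr(S=1)=\Phi(\Delta)$.

By Theorem 1(a), $Y\ne0$ almost surely unless $\alpha=1$ and $h$ is finite. In that remaining case $\Delta=(1-\alpha)h=0$ and $|Y|$ is a function of $N$, so $Y$ is symmetric. This proves (a). Part (b) is the case $P_T=P_0$, with $N\sim N(0,4/\sigma_G)$. ∎

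**Proof of Theorem 3.** We use Le Cam's two-point argument. Let $\psi_T(x)$ be $g(x,\phi_0)\mathbf 1\{\bar g(x)\le T^{1/4}\}$, centred under $P_T$. Both $E_T\psi_T\psi_T'$ and $\Sigma_T=E_T[g(X,\phi_T^*)\psi_T']$ tend to $I$. Put
$$\theta_T=2\delta_T\Sigma_T^{-1}b_T,\qquad dP_T^*=(1+\theta_T'\psi_T)\,dP_T.$$
Then $\sqrt T\|\theta_T\|\to2\Delta$ and $\sup_x|\theta_T'\psi_T|=O(T^{-1/4})$. Also
$$E_T^*g(X,\phi_T^*)=-2\delta_Tb_T+\Sigma_T\theta_T=0.$$
So $(P_T^*,\phi_T^*)$ is a drifting sequence.

The two moment functions differ by $O(\delta_T\|b_T\|)$ in $C^2(\mathcal N)$. For $(\mu_T,\phi_T^*)$, the zero in Lemma 1 is $(\beta_T,-\delta_T)$. The inequality in that lemma therefore gives
$$(\beta_T^*,\delta_T^*)=(\beta_T,-\delta_T)+O(\delta_T\|b_T\|),$$
and hence $b_T^*=b_T+O(\delta_T\|b_T\|)$. The claims about $\delta_T^*$, $c_T^*$ and $\Delta_T^*$ follow.

By a second-order expansion and Lindeberg's theorem, the log likelihood ratio $\Lambda_T=\sum_t\log(1+\theta_T'\psi_T(X_t))$ converges under $P_T$ to $N(-2\Delta^2,4\Delta^2)$. The total variation distance between the laws of the two samples is
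$$E_T(1-\exp\Lambda_T)_+\to2\Phi(\Delta)-1.$$
The two success probabilities sum to at most one plus this distance. ∎

**Proof of Theorem 4.** Replacing $e$ by $-e$ preserves its law given $(N,\xi)$. It also preserves $e'\Gamma e$ and reverses $e'(\tau+\xi)$. Thus, for finite $\tau$,
$$E(S\mid N,\xi)=-E\big[\operatorname{sgn}(e'\Gamma e)\,\mathbf 1\{|e'\Gamma e|>|e'(\tau+\xi)|\}\ \big|\ N,\xi\big].\tag{11}$$
The event in (11) has positive conditional probability, because a nonzero quadratic form exceeds any given linear form in absolute value on a nonempty open set.

(a) The formula for $EY$ follows from (11) with $\tau=0$. Outside $\mathcal H$, the sign agrees almost surely with that of the CUE. On $\mathcal H$, the signs differ for exactly one of $e$ and $-e$. The two limits therefore differ with probability $\frac12\Pr(\mathcal H,N>0)$. This equals $\frac14\Pr(\mathcal H)$, by the symmetry of $(N,\xi)$.

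(b) For $\tau$ in the range of $M$, let
$$p_+(\tau)=\Pr\big(e'(\tau+\xi)+e'\Gamma e<0\big).$$
We first find $\tau\ne0$ with $p_+(\tau)\ne\frac12$. If $q-p=1$, then $\Gamma$ is semidefinite, and any $\tau\ne0$ will do by (11).

Let $q-p\ge2$. Take $\tau=t\iota$ for a unit vector $\iota$, and decompose $e=z\iota+w$ with $w\perp\iota$. The expression inside $p_+$ becomes
$$z^2\iota'\Gamma\iota+z(t+\iota'\xi+2\iota'\Gamma w)+f_0,\qquad f_0=w'\xi+w'\Gamma w.$$
As $t\to\infty$, all of $|z|$, $\|w\|$ and $\|\xi\|$ are at most $t^{1/4}$ outside an event of probability $o(1/t)$. In that range the expression increases in $z$ with slope $t(1+O(t^{-3/4}))$. Its only zero there is $-(f_0/t)(1+O(t^{-3/4}))$. Since $z$ is standard normal and independent of $(w,\xi)$, dominated convergence gives
$$t\big(p_+(t\iota)-\tfrac12\big)\to-\frac{Ef_0}{\sqrt{2\pi}}=-\frac{\operatorname{tr}\Gamma-\iota'\Gamma\iota}{\sqrt{2\pi}}.$$
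If this vanished for every $\iota$, then $\Gamma=(\operatorname{tr}\Gamma)M$. Taking traces would give $\operatorname{tr}\Gamma=0$ and hence $\Gamma=0$. So a suitable $\tau$ exists.

Next we show that any $\delta_T\to0$, and any $b_T\to0$ in the range of $M$, arise from a drifting sequence. Truncating and centring $(g,\partial_pg)(X,\phi_0)$ gives a bounded $2q$-vector $\psi$ such that $E_0\psi=0$ and $E_0[(g',\partial_pg')'\psi']$ is nonsingular. Put $dP_T=(1+\theta_T'\psi)\,dP_0$ and $\vartheta_T=(\phi_0,0,\delta_T^2)$, and impose
$$\mathcal A\mu_T(\vartheta_T)=-\delta_Tb_T,\qquad\mathcal B\mu_T(\vartheta_T)=b_T.$$
These are $2q$ linear equations in $\theta_T$. Their matrix tends to the nonsingular matrix above and their constant terms tend to zero, so they have a solution $\theta_T\to0$. Then $\phi_T=\phi_0+\delta_Tu_0$ is a zero of $\mu_T$. By the uniqueness in Lemma 1, the sequence has the prescribed $\delta_T$ and $b_T$.

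If $\delta_Tb_T\ne0$, then $\mu_T$ eventually has no other zero. Another zero $\tilde\phi_T$ would tend to $\phi_0$. Since $\partial\mu_T$ is close to $(D\ \ 0)$ near $\phi_0$, we would have $\tilde\phi_{T,1}-\phi_{T,1}=o(|\tilde\phi_{T,p}-\phi_{T,p}|)$. Lemma 1 would then force $\tilde\phi_T=\phi_T^*$, but $\mu_T(\phi_T^*)=-2\delta_Tb_T\ne0$.

Finally take $b_T=\tau/\sqrt T$. Let $\delta_T=T^{-1/5}$ if $p_+(\tau)<\frac12$, and $\delta_T=-T^{-1/5}$ otherwise. By Theorem 1, $(\hat\phi_p-c_T)/|\delta_T|\to_dS$, and $S$ is opposite to the sign of $\delta_T$ with probability above $\frac12$. ∎

**Proof of Corollary 1.** Since $(1-\alpha_T)h_T\to\Delta$ and $|h_T|\to\infty$, we have $\alpha=1$. As in Step 2, a minimizer $x$ of $k_T$ satisfies $|x/h_T|\to_p1$. The second term of $k_T$ is then $\eta_T^2+o_p(1)$ or $(2\Delta+\eta_T)^2+o_p(1)$, according to the sign of $x/h_T$. With probability tending to one, both values are attained with a zero first term, at $x=\pm(h_T^2+N_T/\alpha_T^2)^{1/2}$. By (7),
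$$Q_T(\hat\phi)=\|e_T\|^2-\big(\eta_T^2-(2\Delta+\eta_T)^2\big)_++o_p(1).$$
Subtract this from $Q_T(\phi_T)=\|Z_{0T}\|^2+o_p(1)$. The variable $\|Z_0\|^2-\|e\|^2$ is $\chi_p^2$ and is independent of $e$. ∎
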